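# Whose Privacy Protects Yours? Locality of Inferential Privacy Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** When records are correlated, an individual's protection against inference depends on the differential privacy given to other people. We ask what she loses if everyone far from her in the network gives up privacy altogether. Existing guarantees bound this loss when correlations decay with distance. We show that on slowly growing networks no decay is needed.

Our main result applies to every Markov random field with interactions of bounded strength on a network of subexponential growth. Withdrawing all protection from the people at distance at least $R$ is no worse for an individual than raising the privacy parameter of the people closer to her by $\eta$. On a lattice, $R=O(\eta^{-1}\log\eta^{-1})$ suffices at any temperature. It follows that on these networks differential privacy can enforce arbitrarily strong inferential privacy if and only if the influence of distant records vanishes. It also follows that the worst-case guarantee can be computed, up to the slack $\eta$, in time independent of the population size. Both the locality theorem and the equivalence fail at every exponential rate of growth, and the computational problem is NP-hard on general bounded-degree networks.

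## 1 Introduction

People make their own decisions about disclosure. Some insist on strong protection, while others post their genomes on public websites. When data are correlated, each such decision affects other people as well, and it is natural to ask how far the effect reaches.

Ghosh and Kleinberg [6] provide a framework for this question. An adversary has a prior over databases, and each individual $j$ is promised differential privacy with her own parameter $\epsilon_j$. The *inferential privacy guarantee* $\nu_a$ of an individual $a$, whom they call Athena, is the largest change that a mechanism keeping these promises can cause in the adversary's log-odds about her record. They compute $\nu_a$ for positively affiliated bits and bound it for weakly correlated data. They also show that on trees it undergoes a phase transition, beyond which no positive $\epsilon$ brings it below a certain floor.

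We use the individual parameters to ask a different question. *Whose promises does Athena rely on?* In particular, what happens to her if $\epsilon_j=\infty$ for everyone far away?

**A first example.** Suppose the prior is a low-temperature Ising model on a large grid. Distant records reveal which of the two phases the population is in, so they say a good deal about Athena however distant they are. But a noisy sum over a box around Athena also reveals the phase, and if the box is large it does so with a very small privacy parameter. The distant records seem to add little to what was already available nearby.

This reasoning depends on a statistic that identifies the phase, and on monotonicity. A general prior offers neither. It may be frustrated and inhomogeneous, and nothing may be known about its phases. Moreover, the mechanism may let the distant records determine, in an arbitrary way, which private computation it runs on the nearby ones. We show that the conclusion holds nonetheless.

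**Our results.** Let $K$ bound the total strength of the interactions at any one individual, and let $S_R$ be the set of people at distance $R$ from Athena. Theorem 3.6 says that if

$$R\ \ge\ \frac{3K}{\eta}\,\ln\frac{30K|S_R|}{\eta^2},\tag{1}$$

then

$$\nu_a\big(\epsilon\text{ at distance}<R,\ \ \infty\text{ elsewhere}\big)\ \le\ \nu_a\big(\epsilon+\eta\text{ at distance}<R,\ \ 0\text{ elsewhere}\big).$$

On the left the mechanism may publish all distant records. On the right it may not even read them. The radius does not depend on $\epsilon$, the alphabet, the external fields or the population size, and $K$ may be arbitrarily large.

On networks of subexponential growth, (1) holds for all large $R$. We draw two consequences.

The first identifies the floor. It equals the limiting influence of distant records (Theorem 4.1), so decay of that influence is necessary for enforcing inferential privacy as well as sufficient. In an infinite population, the floor vanishes for every finite group exactly when the Gibbs measure is unique (Theorem 4.2).

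The second is algorithmic. As observed in [6], $\nu_a$ is given by a linear program of size exponential in the population. Corollary 4.3 computes a number between $\nu_a(\epsilon)$ and $\nu_a(\epsilon+\eta)$ from Athena's prior marginal and a neighborhood of bounded size.

Section 5 shows that the growth hypothesis is needed, and that (1) cannot be improved in general by more than a constant factor.

**Techniques.** We regard the log-likelihood of an outcome as the height of a pile of sand on the set of databases. We let the pile topple until its slopes are at most $\epsilon+\eta$ in the nearby coordinates and zero in the distant ones. The result is the likelihood of an outcome of a new mechanism, and the movement of the sand couples the two posteriors.

The main step, Lemma 3.4, shows that the disagreement of this coupling inside any set of nearby individuals is at most $K/\eta$ times the disagreement on the boundary of the set. We prove it by toppling the pile a second time, within the set, and using the change in height as a test function. Disagreement at Athena must therefore grow exponentially as one moves away from her, and a slowly growing network has no room for this.

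**Related work.** Inferential privacy is an instance of the Pufferfish framework [9] and is closely related to Bayesian differential privacy [14]. After [6], the closest work is that of Song, Wang and Chaudhuri [13]. They charge $\epsilon$ for each nearby record and add the *max-influence* of the remaining ones. Bai et al. [2] extend this accounting to arbitrary differentially private mechanisms. These are upper bounds on the loss. Our theorem constructs mechanisms, and shows that the max-influence term is actually incurred as $\epsilon\to0$. Recent work obtains inference algorithms and stability under perturbation from coupling independence [3, 12]. That is a weak-dependence hypothesis of a kind we do not make.

Two ideas from statistical physics are precedents. In the low-temperature Ising ferromagnet, a field $h$ overcomes an opposing boundary condition at distances of order $1/h$ [10, 11]. For translation-invariant systems, convexity of the pressure relates the coexistence of invariant phases to instability under weak perturbations [7]. Our argument uses neither monotonicity nor invariance. The example in Section 5 is a quantitative form of the known fact that Ising phase coexistence survives a field on nonamenable graphs [8].

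The toppling operation is not new. It is the optimizer in the divergence of Dupuis and Mao [5], and a discrete relative of the variational sandpile models of [1, 11], where comparison principles are a standard tool. To our knowledge, Lemma 3.4 and the locality theorem are new.

## 2 Defining Local Guarantees

Individuals form a finite set $V$. The record $x_i$ of individual $i$ lies in a finite alphabet, and $\Omega$ is the product of these alphabets. The prior $\mu$ gives positive probability to every database in $\Omega$. We write $x\sim_i x'$ if $x$ and $x'$ agree outside coordinate $i$.

**Differential privacy.** Let $\epsilon\in[0,\infty]^V$; a scalar stands for a constant vector. A function $q:\Omega\to[0,\infty)$, not identically zero, is *$\epsilon$-smooth* if

$$q(x')\le e^{\epsilon_i}q(x)\qquad\text{whenever }x\sim_i x'\text{ and }\epsilon_i<\infty .$$

A mechanism $\mathcal M$ is $\epsilon$-differentially private if each likelihood $x\mapsto\Pr(\mathcal M(x)\in S)$ is $\epsilon$-smooth or identically zero.

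Conversely, every smooth $q$ is proportional to such a likelihood. Scale it so that $q\le\frac12$, and output one bit that equals 1 with probability $q(x)$. The function $1-q$ is also smooth, because

$$q(x')-q(x)\le (e^{\epsilon_i}-1)q(x)\le(e^{\epsilon_i}-1)(1-q(x')).$$

**Inferential privacy.** An outcome with likelihood $q$ leads to the posterior $\mu_q\propto\mu q$. By Bayes' rule, the worst-case change in log-odds about $x_a$ is

$$\nu_a(\epsilon)=\sup_{q\ \epsilon\text{-smooth}}\ \max_{z,z'}\ \ln\frac{\mathbb E_\mu[q\mid x_a=z]}{\mathbb E_\mu[q\mid x_a=z']}.\tag{2}$$

For $A\subseteq V$ and finite parameters $\epsilon\in[0,\infty)^A$, let $(\epsilon\,|\,c)$ be the vector equal to $\epsilon$ on $A$ and to $c$ elsewhere. For $a\in A$, put

$$\underline\nu_a^A(\epsilon)=\nu_a(\epsilon\,|\,0),\qquad \overline\nu_a^A(\epsilon)=\nu_a(\epsilon\,|\,\infty).$$

Whatever is promised to the people outside $A$, Athena's guarantee lies between these two numbers.

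**Networks and interaction strength.** For $i\neq j$, let $\kappa_{ij}$ be the least number such that changing $x_j$ never changes the odds $\mu(z,x_{-i})/\mu(z',x_{-i})$ by more than a factor $e^{\kappa_{ij}}$. Set $\kappa_{ii}=0$. Since $\kappa_{ij}$ is the logarithm of a maximal cross-ratio, it is symmetric in $i$ and $j$. An Ising coupling $J$ has $\kappa_{ij}=4|J|$. In general $\kappa_{ij}\le4\gamma_{ij}$, where $(\gamma_{ij})$ is the multiplicative influence matrix of [6].

The prior has *strength* $K$ if $K\ge1$ and $\sum_i\kappa_{ij}\le K$ for all $j$. A *network* for $\mu$ is a graph on $V$ containing every pair with $\kappa_{ij}>0$. Equivalently, $\mu$ is a Markov random field on this graph. Interactions need not be pairwise.

We write $\partial A$ for the set of individuals outside $A$ with a neighbor in $A$, and

$$B_R=\{j:\operatorname{dist}(a,j)<R\},\qquad S_R=\{j:\operatorname{dist}(a,j)=R\}.$$

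## 3 Slowly Growing Networks

Suppose a mechanism protects only the people in $A$. We want to reproduce the effect of one of its outcomes by a mechanism that reads only $A$. Averaging the likelihood over the other records does not suffice. It transfers the influence of those records to the edge of $A$, where the privacy parameters can increase by as much as $K$. We need a construction that spreads this cost through $A$.

In the next definition and two lemmas, $\Omega$ is any finite product set, $m$ is a positive weight on it, and $\theta$ is a vector of finite nonnegative parameters. Put $d(x,y)=\sum_i\theta_i\mathbf 1[x_i\ne y_i]$. Note that $\theta$-smooth functions are strictly positive.

**Definition 3.1.** Let $f\ge0$ be a nonzero function on $\Omega$. A *$\theta$-relaxation of $f$ over $m$* is a $\theta$-smooth function $s$ for which there is a nonnegative measure $\pi$ on $\Omega\times\Omega$, with first marginal $ms$ and second marginal $mf$, such that

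$$s(y)=e^{d(x,y)}s(x)\qquad\text{whenever }\pi(x,y)>0.$$

In words, mass moves from $y$ to $x$ only down slopes that are as steep as permitted. In particular, $\sum ms=\sum mf$.

**Lemma 3.2** (cf. [5])**.** *A relaxation always exists.*

*Proof.* Let $\mathcal L$ be the closed convex set of functions $g$ with $g(y)-g(x)\le d(x,y)$ for all $x,y$. Consider the objective $\sum m(fg-e^g)$. Members of $\mathcal L$ have uniformly bounded oscillation, and the objective tends to $-\infty$ as their mean tends to $\pm\infty$. So it has a maximizer $g\in\mathcal L$. Put $s=e^g$. First-order optimality gives

$$\sum m(f-s)(h-g)\le0\qquad\text{for all }h\in\mathcal L.$$

Taking $h=g\pm1$ shows that $ms$ and $mf$ have equal mass.

By Kantorovich–Rubinstein duality, $\max_{h\in\mathcal L}\sum m(f-s)h$ equals the least value of $\sum\pi d$ over measures $\pi$ with marginals $ms$ and $mf$. The maximum is attained at $g$. An optimal $\pi$ therefore satisfies

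$$\sum_{x,y}\pi(x,y)\,[d(x,y)-g(y)+g(x)]=0.$$

Each term is nonnegative, so each term vanishes. ∎

**Lemma 3.3.** *Let $s$ be a $\theta$-relaxation of $f$ over $m$.*

*(a) If $r$ is $\theta$-smooth and $\varphi$ is nondecreasing on $(0,\infty)$, then $\sum m(f-s)\,\varphi(s/r)\ge0$.*

*(b) Let $s'$ be a $\theta$-relaxation of $f'$ over $m'$. If $f'\le cf$ and $\max(m'/m)\le e^{\kappa}\min(m'/m)$, then $s'\le ce^\kappa s$.*

*Proof.* (a) The sum equals

$$\sum_{x,y}\pi(x,y)\left[\varphi\!\left(\frac{s(y)}{r(y)}\right)-\varphi\!\left(\frac{s(x)}{r(x)}\right)\right].$$

On the support of $\pi$ we have $s(y)/s(x)=e^{d(x,y)}\ge r(y)/r(x)$, so every term is nonnegative.

(b) Multiplying $m'$ by a constant does not change its relaxations, so assume $m\le m'\le e^\kappa m$. Let $U=\{s'>ce^\kappa s\}$. The indicator of $U$ is a nondecreasing function of $s'/s$ and a nonincreasing function of $s/s'$. Two applications of (a) give $\sum_Um's'\le\sum_Um'f'$ and $\sum_Umf\le\sum_Ums$. Hence

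$$\sum_U ms'\le\sum_Um's'\le\sum_Um'f'\le ce^\kappa\sum_Umf\le ce^\kappa\sum_Ums .$$

This is impossible unless $U$ is empty. ∎

We now return to the prior. Fix $A\subseteq V$, parameters $\epsilon\in[0,\infty)^A$ and a slack $\eta>0$. Let $q$ be $(\epsilon\,|\,\infty)$-smooth, scaled so that $\sum\mu q=1$.

Put $\theta=(\epsilon+\eta\,|\,0)$, and let $s$ be a $\theta$-relaxation of $q$ over $\mu$. The associated measure $\pi$ is the law of a pair $(X,Y)$ with $X\sim\mu_s$ and $Y\sim\mu_q$. Write $p_j=\Pr(X_j\ne Y_j)$.

**Lemma 3.4.** *For every $\Lambda\subseteq A$,*

$$\eta\sum_{i\in\Lambda}p_i\ \le\ \sum_{j\notin\Lambda}p_j\sum_{i\in\Lambda}\kappa_{ij}.\tag{3}$$

*Proof.* A *fiber* is a set of databases obtained by fixing all records outside $\Lambda$. On each fiber, let $t$ be a relaxation of $s$ over $\mu$ with the smaller parameters $(\epsilon_i)_{i\in\Lambda}$. This defines a positive function $t$ on $\Omega$. Set $\psi=\ln(s/t)$. We estimate $\mathbb E[\psi(Y)-\psi(X)]$ in two ways.

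*Upper bound.* Relaxation preserves mass and $\ln u\ge1-1/u$, so

$$\mathbb E\psi(X)=\sum\mu s\ln(s/t)\ge\sum\mu(s-t)=0.$$

Since $\ln u\le u-1$,

$$\mathbb E\psi(Y)=\sum\mu q\ln(s/t)\le\sum\mu(s-t)\,\frac qt .$$

On each fiber, $q$ is either identically zero or smooth with parameters $(\epsilon_i)_{i\in\Lambda}$. In the latter case, apply Lemma 3.3(a) to the relaxation $t$ of $s$, with $r=q$ and $\varphi(u)=-1/u$. It shows that the fiber contributes at most zero to the last sum. Therefore

$$\mathbb E[\psi(Y)-\psi(X)]\le0.\tag{4}$$

*Lower bound.* Walk from $X$ to $Y$, changing each disagreeing coordinate once. A step $x\to x'$ in coordinate $j$ multiplies $s$ by at most $e^{\theta_j}$, and the whole walk multiplies it by exactly $e^{d(X,Y)}$. So every step satisfies

$$s(x')=e^{\theta_j}s(x).$$

If $j\in\Lambda$, the step stays in one fiber, so $t(x')\le e^{\epsilon_j}t(x)$. Since $\theta_j=\epsilon_j+\eta$, the step increases $\psi$ by at least $\eta$.

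If $j\notin\Lambda$, the step passes from a fiber $F$ to a fiber $F'$. Identify the two through their coordinates in $\Lambda$. Smoothness of $s$ gives $s|_{F'}\le e^{\theta_j}s|_F$. Changing a coordinate $i\in\Lambda$ changes the ratio $\mu|_{F'}/\mu|_F$ by a factor of at most $e^{\kappa_{ij}}$. So Lemma 3.3(b) applies with $\kappa=\sum_{i\in\Lambda}\kappa_{ij}$, and gives $t(x')\le e^{\theta_j+\kappa}t(x)$. The step decreases $\psi$ by at most $\kappa$.

Summing over the steps and taking expectations,

$$\mathbb E[\psi(Y)-\psi(X)]\ \ge\ \eta\sum_{i\in\Lambda}p_i-\sum_{j\notin\Lambda}p_j\sum_{i\in\Lambda}\kappa_{ij}.$$

Together with (4), this proves (3). ∎

The coupling does not depend on $\Lambda$, so we may average over $\Lambda$. Let $w\ge0$ be any function on $V$ that vanishes outside $A$. Applying (3) to $\Lambda=\{w>u\}$ and integrating over $u>0$ gives

$$\eta\sum_jw_jp_j\ \le\ \sum_jp_j\sum_i\kappa_{ij}(w_i-w_j)_+ .\tag{5}$$

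A suitable choice of $w$ shows that the two posteriors nearly agree deep inside $A$.

**Theorem 3.5.** *Let $\mu$ have strength $K$, and let $\eta>0$. For every $(\epsilon\,|\,\infty)$-smooth $q$ there are an $(\epsilon+\eta\,|\,0)$-smooth $s$ and a coupling $(X,Y)$ of $\mu_s$ and $\mu_q$ such that, for all $a\in A$,*

$$\Pr(X_a\ne Y_a)\le\Big(1+\frac K\eta\Big)\sum_{j\in\partial A}\Big(1+\frac\eta K\Big)^{-\operatorname{dist}(a,j)}.$$

*Proof.* Take the relaxation and coupling above. Let $\lambda=1+\eta/K$, and use (5) with $w_i=\lambda^{-\operatorname{dist}(a,i)}$ on $A$. The inner sum on the right of (5) is:

- zero if $j=a$, because $w$ is largest there;
- at most $K(\lambda-1)w_j=\eta w_j$ if $j\in A\setminus\{a\}$;
- at most $K\lambda^{1-\operatorname{dist}(a,j)}$ if $j\in\partial A$;
- zero otherwise.

The terms with $j\in A\setminus\{a\}$ cancel against the left side. Since $p_j\le1$, what remains is $\eta p_a\le K\lambda\sum_{j\in\partial A}\lambda^{-\operatorname{dist}(a,j)}$. ∎

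Inferential privacy is a multiplicative notion, so a small additive error could still matter when one of Athena's values is unlikely. Our main theorem removes the error altogether.

**Theorem 3.6 (Locality).** *Let $\mu$ have strength $K$, let $0<\eta\le1$, and let $a\in A$ satisfy*

$$\sum_{j\in\partial A}\exp\Big(-\frac{\eta\operatorname{dist}(a,j)}{3K}\Big)\le\frac{\eta^2}{30K}.$$

*Then for all $\epsilon\in[0,\infty)^A$,*

$$\underline\nu_a^A(\epsilon)\ \le\ \overline\nu_a^A(\epsilon)\ \le\ \underline\nu_a^A(\epsilon+\eta).$$

*In particular, this holds for $A=B_R$ whenever $R\ge1$ satisfies (1).*

*Proof.* Only the second inequality needs proof. Fix an $(\epsilon\,|\,\infty)$-smooth $q$ and values $z\ne z'$. Restrict Athena's alphabet to $\{z,z'\}$, and define a new prior

$$\tilde\mu(x)\ \propto\ \frac{\mu(x)}{\sum_{y:\,y_a=x_a}\mu(y)q(y)} .$$

The denominators are positive because $\epsilon_a<\infty$. This change increases no $\kappa_{ij}$. It preserves the conditional laws given $x_a$, and hence the ratio in (2) for every likelihood. Under the posterior $\tilde\mu_q$, the values $z$ and $z'$ are equally likely.

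Apply Theorem 3.5 to $\tilde\mu$ with slack $\eta/2$. We have $\ln(1+\frac\eta{2K})\ge\frac\eta{3K}$ and $1+\frac{2K}\eta\le\frac{3K}\eta$, so $p_a\le\eta/10$. Consequently

$$\ln\frac{\tilde\mu_s(x_a=z')}{\tilde\mu_s(x_a=z)}\le\ln\frac{1+\eta/5}{1-\eta/5}\le\frac{2\eta/5}{1-\eta/5}\le\frac\eta2 .$$

Put $s^*(x)=s(x)\exp(\frac\eta2\mathbf 1[x_a=z])$. This function is $(\epsilon+\eta\,|\,0)$-smooth, and its posterior odds for $z$ against $z'$ are at least 1. So its ratio in (2) is at least that of $q$.

Finally, extend $s^*$ to the original alphabet by treating every other value of $x_a$ as $z$. This preserves both smoothness and the ratio. ∎

**Remark 3.7.** The proofs use only the numbers $\kappa_{ij}$ with $i\in A$, so interactions among people outside $A$ may be arbitrary. Also, conditioning on some records increases no $\kappa_{ij}$. The same radius therefore works against adversaries who already know any set of other people's records, as in [14].

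**Remark 3.8.** Once $s^*$ is scaled to have maximum $\frac12$, it is everywhere at least $\frac12\exp(-\sum_{i\in A}(\epsilon_i+\eta))$. The damaging outcome may be unlikely, but its probability does not shrink as the population grows.

**Remark 3.9.** Inequality (5) does not refer to a network. Appendix A uses it to prove locality on $\mathbb Z^d$ for summable interactions of infinite range.

## 4 Enforceability and Auditing

Consider a regulator who faces a family $\mathscr D$ of priors. Let $\nu(\epsilon,\mathscr D)$ be the supremum of $\nu_a(\epsilon)$ over the priors in $\mathscr D$ and their individuals. A target is *differentially enforceable* [6] if some $\epsilon>0$ guarantees it. The infimum of the enforceable targets is the floor $\lim_{\epsilon\downarrow0}\nu(\epsilon,\mathscr D)$.

We compare the floor with the max-influence of [13],

$$I_a(R)=\max_{z,z',\xi}\ \ln\frac{\mu(\xi\mid x_a=z)}{\mu(\xi\mid x_a=z')}=\overline\nu_a^{B_R}(0),$$

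where $\xi$ ranges over assignments to the records outside $B_R$. Let $I(R,\mathscr D)$ be its supremum over the family. It is nonincreasing in $R$.

**Theorem 4.1.** *Suppose the priors in $\mathscr D$ have a common strength $K$, and that $|S_R|\le g(R)$ around every individual, where $\ln g(R)=o(R)$. Then*

$$\lim_{\epsilon\downarrow0}\nu(\epsilon,\mathscr D)=\lim_{R\to\infty}I(R,\mathscr D).$$

*In particular, every positive target is differentially enforceable if and only if $I(R,\mathscr D)\to0$.*

*Proof.* For fixed $\eta\in(0,1]$, condition (1) holds throughout the family once $R$ is large. Theorem 3.6 with $\epsilon=0$ then gives $I(R,\mathscr D)\le\nu(\eta,\mathscr D)$.

The other direction is the bound of [2, 13]. If $q$ is $\epsilon$-smooth, let $q_0$ be its minimum over the records in $B_R$. Then $q_0\le q\le e^{\epsilon|B_R|}q_0$, so $\nu_a(\epsilon)\le I_a(R)+\epsilon|B_R|$. Take suprema, let $\epsilon\downarrow0$, and then let $R\to\infty$. ∎

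In an infinite population we can describe the guarantee at every $\epsilon$. Let $\mu$ be a Markov random field of strength $K$ on a connected, locally finite, infinite graph. Assume that its marginal $\mu_W$ on each finite set $W$ is positive. Mechanisms read finitely many records. For a finite group $F$, define $\nu_F(\epsilon)$ by (2) with $x_F$ in place of $x_a$.

Let $\mathcal G(\epsilon)$ be the set of probability measures $\rho$ whose conditional odds for each record, given all the others, are within a factor $e^\epsilon$ of those of $\mu$. Precisely, we require

$$\frac{\rho_W(x')}{\mu_W(x')}\le e^\epsilon\,\frac{\rho_W(x)}{\mu_W(x)}\tag{6}$$

whenever $x\sim_ix'$ and the finite set $W$ contains $i$ and its neighbors. Thus $\mathcal G(0)$ is the set of Gibbs measures with the same local conditional laws as $\mu$. Write

$$D_F(\rho)=\max_{z,z'}\ \ln\frac{\rho_F(z)\,\mu_F(z')}{\rho_F(z')\,\mu_F(z)}.$$

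**Theorem 4.2.** *Suppose $\ln|S_R|=o(R)$ around some individual $a$. Then for every finite $F$ and every $0\le\epsilon<\infty$,*

$$\lim_{\eta\downarrow0}\nu_F(\epsilon+\eta)=\max_{\rho\in\mathcal G(\epsilon)}D_F(\rho).$$

*In particular, $\lim_{\eta\downarrow0}\nu_F(\eta)=0$ for all finite $F$ if and only if the Gibbs measure is unique.*

*Proof.* The sets $\mathcal G(\epsilon)$ are weakly compact. By (6), their members have positive finite marginals, so $D_F$ is continuous at each member.

Let $\rho\in\mathcal G(\epsilon)$ and $\eta>0$. Take $A=B_R$ and $W=B_R\cup S_R$. The function $q=\rho_W/\mu_W$ is $(\epsilon\,|\,\infty)$-smooth. Passing from $\mu$ to $\mu_W$ leaves $\kappa_{ij}$ unchanged for $i\in A$, so Theorem 3.5 applies by Remark 3.7. It gives $(\epsilon+\eta)$-smooth likelihoods whose posteriors on $F$ converge to $\rho_F$ as $R\to\infty$. Hence $\nu_F(\epsilon+\eta)\ge D_F(\rho)$.

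Conversely, let $q$ be $(\epsilon+\eta)$-smooth and depend on finitely many records. Then $\mu_q\in\mathcal G(\epsilon+\eta)$. Indeed, the ratio in (6) is proportional to $\mathbb E_\mu[q\mid x_W]$, and the conditional law outside $W$ does not depend on $x_i$. Choose nearly optimal likelihoods along a sequence $\eta\downarrow0$, and pass to a weak limit $\rho$ of their posteriors. Then $\rho\in\mathcal G(\epsilon)$ and $D_F(\rho)=\lim_{\eta\downarrow0}\nu_F(\epsilon+\eta)$.

For the last assertion, note that $D_F(\rho)=0$ exactly when $\rho_F=\mu_F$. ∎

Returning to finite populations, locality also lets the regulator audit Athena's guarantee without examining the whole network.

**Corollary 4.3.** *Let $\mu$ have strength $K$ and alphabets of size at most $k$. Let $0<\eta\le1$, and let $R$ satisfy (1). Suppose we are given the prior marginal of $x_a$ and, for each $i\in B_R$, the conditional law of $x_i$ given its neighbors. Then a number in*

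$$[\nu_a(\epsilon),\ \nu_a(\epsilon+\eta)]$$

*can be computed by solving at most $k^{|S_R|+2}$ linear programs, each with at most $k^{|B_R|}$ variables. Without the marginal, the same programs give a number in $[\nu_a(\epsilon),\,2\nu_a(\epsilon+\eta)]$.*

*Proof.* The given conditional laws determine the law $\mu(\cdot\mid\xi)$ on $B_R$ for each assignment $\xi$ to $S_R$. For each $z,z',\xi$, maximize $\sum_{y_a=z}\mu(y\mid\xi)q(y)$ over $\epsilon$-smooth functions $q$ of the records in $B_R$, subject to $\sum_{y_a=z'}\mu(y\mid\xi)q(y)=1$. Let $L(z,z')$ be the logarithm of the largest optimum over $\xi$.

The constraints on an $(\epsilon\,|\,\infty)$-smooth function do not link different assignments outside $B_R$, and a ratio of sums is at most the largest ratio of corresponding terms. So $L(z,z')$ is the largest posterior log-odds that such a function can produce.

Let $E(z,z')$ be $L(z,z')$ minus the prior log-odds. Then $\max E=\overline\nu_a^{B_R}(\epsilon)$, which lies in the first interval by Theorem 3.6. Moreover $E\ge0$, and $L(z,z')+L(z',z)=E(z,z')+E(z',z)$. The maximum of this sum therefore lies in the second interval. ∎

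## 5 Exponentially Growing Networks

Family trees grow exponentially, and there distant records can do something that no weak mechanism can imitate. Strong evidence loses a little at each generation, but it is replenished whenever two branches meet. The following example makes this quantitative.

Fix $0<\eta\le1$ and $J\ge\max\{4,\ln(1/\eta)\}$, and put $\ell=\lfloor J/(4\eta)\rfloor$. Let $T_k$ be the tree with root $a$ and depth $R=k\ell$ in which a non-leaf has two children if its depth is divisible by $\ell$, and one child otherwise. Records are bits, with prior

$$\mu(x)\propto\exp\Big(-2J\,\#\{\text{edges }ij:x_i\ne x_j\}-\eta\sum_ix_i\Big).\tag{7}$$

This prior has strength $K=12J$.

**Theorem 5.1.** *For the prior (7) on $T_k$:*

*(a) Every individual $v$ has $\nu_v(\epsilon)\le(1+6J/\eta)\,\epsilon$ for $0\le\epsilon\le\eta$.*

*(b) The root has $I_a(R)\ge\nu_a(\eta)+J$, although $R\ge\frac K{96\eta}\log_2|S_R|$.*

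*Proof.* A subtree whose root has log-odds $t$ contributes

$$F(t)=\ln\frac{e^t+e^{-2J}}{1+e^{t-2J}}$$

to the log-odds of its parent. The function $F$ is odd and bounded by $2J$. Its derivative is $\sinh2J/(\cosh2J+\cosh t)$, so it is increasing, and concave on $[0,\infty)$.

(a) Root the tree at $v$. Let $u(h)$ be the log-odds of $x_v=0$ when $\eta$ is replaced by $h\ge0$ in (7). It is computed by the recursion $u=h+\sum_{\text{children }c}F(u_c)$. By induction, $u$ is increasing and concave with $u(0)=0$. Also $u(\eta)\le\eta+6J$.

The prior is log-supermodular. For such priors, Theorem 3.4 of [6] states that the supremum in (2) is attained by one of the two likelihoods $q=\exp(\pm\epsilon\sum_ix_i)$. By concavity,

$$\nu_v(\epsilon)=\max\{u(\eta+\epsilon)-u(\eta),\ u(\eta)-u(\eta-\epsilon)\}\le\frac\epsilon\eta\,u(\eta).\tag{8}$$

(b) Condition on all leaves being 1. Let $t_r$ be the log-odds of the value 1 at a vertex of depth $r$, computed within its own subtree, with $t_R=\infty$.

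For $t\le J$ we have $F(t)\ge t-e^{-J}$. So $F(t)\ge\min\{t,J\}-\eta$ for all $t$, and

$$t_r\ge\begin{cases}\min\{t_{r+1},J\}-2\eta&\text{with one child,}\\ 2\min\{t_{r+1},J\}-3\eta&\text{with two children.}\end{cases}$$

If $t_{(i+1)\ell}\ge J$, it follows that $t_{i\ell}\ge2\big(J-2\eta(\ell-1)\big)-3\eta\ge J$. By induction, $t_0\ge J$.

The prior log-odds of $x_a=1$ are $-u(\eta)$, with $u$ as in (a) for $v=a$. Hence $I_a(R)\ge J+u(\eta)\ge J+\nu_a(\eta)$ by (8). Finally, $|S_R|=2^k$ and $\ell\ge J/(8\eta)$. ∎

Spheres of radius $r$ in $T_k$ have at most $4\cdot2^{r/\ell}$ vertices, and $\ell$ can be made arbitrarily large. The family $\{T_k\}_{k\ge1}$ has floor zero by (a), while its limiting max-influence is at least $J$ by (b). So Theorem 4.1 fails at every exponential rate of growth, as does locality with a uniform radius.

The example also shows that the radius in Theorem 3.6 has the right order when $K\ge12\max\{4,\ln(1/\eta)\}$. If $|S_R|\ge K/\eta$, the right side of (1) is at most $(9K/\eta)\ln|S_R|$. By (b), locality can fail at a radius within an absolute constant factor of this.

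On general networks, looking beyond the neighborhood does not rescue Corollary 4.3.

**Theorem 5.2.** *There is a constant $\epsilon>0$ such that, for all constants $M\ge1$ and $L>M\epsilon+\ln4$, it is NP-hard to distinguish*

$$\nu_a(\epsilon)\ge L\qquad\text{from}\qquad\nu_a(M\epsilon)\le M\epsilon+\ln4 .$$

*This holds for priors given by pairwise potentials, with degree, alphabet size and strength bounded by constants.*

The proof is in Appendix B.

## 6 Conclusion

On a slowly growing network, Athena's guarantee is determined by the promises made to the people near her, up to an arbitrarily small change in those promises. This remains true across phase transitions. Two questions are left open.

**The exact class of networks:** Our condition is sharp as a condition on growth rates, but it does not classify individual graphs. The obstruction in Section 5 is a binary tree whose edges are subdivided a bounded number of times. We do not know whether this is the only obstruction among bounded-degree graphs.

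**Hard constraints:** We assumed that every database is possible. Some such assumption is needed. If all records on a path must be equal, one distant record reveals Athena's exactly, which no mechanism with finite parameters can do. Does locality hold when violated constraints can always be repaired locally?

## A Appendix to §3: Interactions of Infinite Range

**Theorem A.1.** *Let $b:\mathbb Z^d\to[0,\infty)$ be symmetric and summable, and let $0<\eta\le1$. There is $R=R(b,\eta)$ with the following property. If $V\subset\mathbb Z^d$ is finite, $\kappa_{ij}\le b(i-j)$ for all $i,j$, and $A=\{i\in V:|i-a|<R\}$, then $\overline\nu_a^A(\epsilon)\le\underline\nu_a^A(\epsilon+\eta)$ for all $\epsilon\in[0,\infty)^A$.*

*Proof.* By the proof of Theorem 3.6, it suffices to deduce $p_a\le\eta/10$ from (5) with slack $\eta/2$. Assume $a=0$ and $K:=\sum b>0$, and put $P=b/K$. Choose $\beta\in(0,1)$ and $\alpha>0$ such that

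$$K(\beta^{-1}-1)+\sum_xb(x)\big(1-e^{-\alpha|x|}\big)\le\eta/4 .$$

This is possible by dominated convergence. Define a function on $\mathbb Z^d$ by

$$v=\sum_{k\ge0}\beta^k\,P^{*k}*e^{-\alpha|\cdot|}.$$

It is summable and satisfies $v_0\ge1$, $P*v\le v/\beta$ and $v_i\ge e^{-\alpha|i-j|}v_j$. Therefore

$$\sum_ib(i-j)(v_i-v_j)_+=K(P*v-v)_j+\sum_ib(i-j)(v_j-v_i)_+\le\frac\eta4v_j .$$

Use (5) with $w=v\mathbf 1_A$. The inner sum is at most $\frac\eta4w_j$ for $j\in A$, and at most $K(P*v)_j\le Kv_j/\beta$ for $j\notin A$. Hence

$$\frac\eta4\,p_a\le\frac K\beta\sum_{|j|\ge R}v_j .$$

The right side tends to zero as $R\to\infty$, at a rate depending only on $b$ and $\eta$. ∎

## B Appendix to §5: Hardness on General Networks

We use the PCP theorem together with the preprocessing lemma of [4]. They provide an alphabet $\Sigma$ and constants $\Delta$ and $c>0$ for which the following problem is NP-hard. The input is a $\Delta$-regular multigraph on $N$ vertices, with a constraint over $\Sigma$ on each edge, in which every set $C$ with $|C|\le N/2$ has at least $c|C|$ outgoing edges. One must distinguish satisfiable instances from those in which every assignment violates at least $cN$ constraints. We may assume that $N$ is large.

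*Proof of Theorem 5.2.* Put $D=e\Delta|\Sigma|$, $h=\ln(4D)$ and $\epsilon=2h$. Fix $0<\alpha\le e^{-L}/4$, and let $\beta$ be a sufficiently large constant.

Give each vertex a record $y_i\in\Sigma\cup\{0\}$, where 0 is a new symbol. An edge is *bad* if exactly one endpoint is 0, or if both are nonzero and violate its constraint. Let

$$\mu(y)\propto\exp\big(-\beta\,\#\{\text{bad edges}\}-h\,\#\{i:y_i\ne0\}\big).$$

Fix a vertex $v$. Athena's record $x_a$ is the bit $\mathbf 1[y_v\ne0]$, flipped independently with probability $\alpha$.

We use the Peierls argument. There are at most $D^k$ ways to choose a connected set of $k$ vertices containing $v$ and give each vertex one of $|\Sigma|$ labels. If resetting a given labeled cluster to fixed values always multiplies the weight by at least $W$, then that labeled cluster has probability at most $1/W$.

*Unsatisfiable instances.* Let $C$ be the component of nonzero vertices containing $v$. If $|C|\le N/2$, it meets at least $c|C|$ bad edges. Otherwise put $m=N-|C|$. At least $cm$ edges leave $C$, and at least $cN-\Delta m$ constraints inside $C$ are violated. In both cases $C$ meets at least $c'|C|$ bad edges, where $c'=c^2/(c+\Delta)$. Resetting $C$ to 0 removes these bad edges and creates none.

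Let $q$ be $M\epsilon$-smooth, and let $z\in\{0,1\}$. Under the law proportional to $\mu(y)q(z,y)$,

$$\Pr(y_v\ne0)\le\sum_{k\ge1}\big(De^{M\epsilon-\beta c'}\big)^k\le\alpha .$$

Under either of these two laws, the mean of $\Pr(x_a=1\mid y)$ lies in $[\alpha,2\alpha]$, and the mean of $\Pr(x_a=0\mid y)$ lies in $[\frac12,1]$. Their normalizing constants differ by a factor of at most $e^{M\epsilon}$. So the posterior odds of $x_a=1$ lie in $[\alpha e^{-M\epsilon},\,4\alpha e^{M\epsilon}]$. Taking $q=1$ shows that the prior odds lie in $[\alpha,4\alpha]$. Thus $\nu_a(M\epsilon)\le M\epsilon+\ln4$.

*Satisfiable instances.* Under the prior, expansion controls small clusters and the field $h$ controls large ones:

$$\mu(y_v\ne0)\le\sum_{1\le k\le N/2}\big(De^{-\beta c}\big)^k+\sum_{k>N/2}4^{-k}\le\alpha .$$

So the prior odds of $x_a=1$ are at most $4\alpha$.

Let $y^*$ be a satisfying assignment, and take $q=\exp(-\epsilon\,\#\{i:y_i\ne y_i^*\})$. Let $C$ be the component of $\{i:y_i\ne y^*_i\}$ containing $v$. Resetting $C$ to $y^*$ leaves no bad edge meeting $C$, so it multiplies the posterior weight by at least $e^{(\epsilon-h)|C|}=(4D)^{|C|}$. Hence

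$$\mu_q(y_v\ne y_v^*)\le\sum_{k\ge1}4^{-k}=\tfrac13 .$$

The posterior probability of $x_a=1$ is then at least $\frac23(1-\alpha)\ge\frac12$. Therefore $\nu_a(\epsilon)\ge\ln\frac1{4\alpha}\ge L$. ∎
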